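# Cancellation in Hamilton–Jacobi Theory for Polynomial Concave-Convex Hamiltonians

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A jointly convex Lagrangian $L$ on $\mathbb R^n\times\mathbb R^n$ propagates an initial cost $f$ into the value function

$$V(\tau,\xi)=\inf\Big\{f(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\}.\tag{1}$$

Initial costs will always be proper, lsc and convex. We say that the *cancellation rule* holds at time $\tau>0$ if $V(\tau,\cdot)$ determines $f$. Goebel and Rockafellar [2] tied this rule to the concave-convex Hamiltonian $H(x,\cdot)=L(x,\cdot)^*$ and its trajectories, the solutions of

$$\dot x\in\partial_yH(x,y),\qquad-\dot y\in\tilde\partial_xH(x,y).\tag{2}$$

Here $\tilde\partial$ is the subdifferential of a concave function. Call $H$ *persistent* if every trajectory on a bounded interval $[0,T)$ is bounded. It is shown in [2] that persistence implies the cancellation rule, and sufficient conditions for persistence are listed. Up to affine terms, the polynomials on that list are the quadratic ones and those depending on $x$ alone or on $y$ alone. The counterexample given there, $H=(y^4-x^4)/8$, is also a polynomial.

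Which concave-convex polynomials obey the cancellation rule? We answer this in every dimension and degree. Let $A$ be the Jacobian of $\nabla_yH$ with respect to $x$ at the origin. The rule holds if and only if

$$\nabla^2_{xx}H(x,0)\,A^r\,\nabla^2_{yy}H(0,y)\quad\text{is independent of }(x,y)\text{ for }r=0,\dots,n-1.\tag{3}$$

When (3) holds, the Hamiltonian flow exists for all real times and consists of polynomial maps of bounded degree. When it fails, there are arbitrarily large balls of initial points that escape to infinity in arbitrarily short time. Thus a concave-convex polynomial can be persistent only by having a polynomial flow. Among strictly concave, strictly convex polynomials, only the quadratic ones allow recovery of every initial cost.

We derive this from an exact criterion for control problems with linear dynamics and convex, possibly nonsmooth, running costs. The cost is assumed to have a regular two-sided order of growth in each output and each control (Assumption 2.2). Cancellation and persistence are then both equivalent to the divergence of finitely many integrals, one for each output and each control that influences it. For power growth, the criterion says that no output may be penalized with a higher exponent than a control that moves it.

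For $\ddot x=W'(x)$ the integral is that of Keller [3] and Osserman [8]. Higher order scalar versions are treated by Kon'kov [4] and by Kon'kov and Shishkov [5]. The difficulty in a system is that many growth rates and time scales coexist, no comparison principle is available, and slow components may carry as much energy as escaping ones. Misztela and Plaskacz [6] study reconstruction of initial data by backward viscosity solutions, but their main theorem assumes bounds that exclude escape. Robinson [9] determines the complete homogeneous cubic Hamiltonians in the plane. We know of no earlier form of (3) or of the criterion for systems.

Our escape argument uses the pairing $\langle x,y\rangle$, whose role for (2) goes back to Rockafellar [11]. Cutting off an energy identity and iterating is a classical scheme; see Widman [16] and [5]. To it we add a frequency decomposition in which inputs and outputs are exchanged, differently in each band. The exchange is decided by maximizing a weighted degree of minors, a device familiar from Murota [7].

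Section 2 states the integral test and proves its sufficiency. Section 3 proves necessity. Polynomials are treated in Section 4.

## 2 Growth conditions and the integral test

We need two known facts. Part (a) below is due to Rockafellar and Wolenski [12]. Part (b) is the recovery theorem of [2], which rests on the dualizing kernel of [13].

**Theorem 2.1** (characteristics and recovery). *Let $H$ be finite and concave-convex, with*

$$-\Phi(x)-c(1+|x|)|y|\le H(x,y)\le\Psi(y)+c(1+|y|)|x|$$

*for a constant $c$ and finite convex functions $\Phi,\Psi$. Let $L(x,\cdot)=H(x,\cdot)^*$.*

*(a) $V(\tau,\cdot)$ is proper, lsc and convex. The graph of its subdifferential consists of the endpoints of the Hamiltonian trajectories on $[0,\tau]$ that start in $\operatorname{gph}\partial f$.*

*(b) If $H$ is persistent, the cancellation rule holds at every $\tau>0$.*

Consider the dynamics $\dot x=Ax+a+Bu$ and the running cost $\langle b,x\rangle+\ell(Cx,u)$. Outputs $(Cx)_i$ are indexed by $i\in O$, and controls $u_j$ by $j\in U$. These finite sets are disjoint and possibly empty, and $N=O\cup U$. The Hamiltonian is

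$$H(x,y)=\langle y,Ax+a\rangle-\langle b,x\rangle+H_0(Cx,B^Ty),\qquad H_0(w,\cdot)=\ell(w,\cdot)^*.\tag{4}$$

For $k\in N$, let $\varphi_k:[0,\infty)\to[0,\infty]$ be lsc and convex, zero at $0$, finite at some positive point, and not identically zero. For $s>0$ put

$$\alpha_k(s)=\max\{r\ge0\mid\varphi_k(r)\le s\},\qquad\beta_k(s)=s/\alpha_k(s).$$

**Assumption 2.2** (regular growth).

*(G1) $\ell$ is lsc and convex on $\mathbb R^N$, and for some $M\ge1$,*

$$\sum_k\varphi_k(|z_k|/M)-M\le\ell(z)\le\sum_k\varphi_k(M|z_k|)+M.$$

*(G2) Each $\alpha_k$ is regularly varying: $\alpha_k(\lambda s)/\alpha_k(s)\to\lambda^{\theta_k}$ as $s\to\infty$, for all $\lambda>0$. The indices satisfy $\theta_i>0$ for $i\in O$ and $\theta_j<1$ for $j\in U$.*

*(G3) Every product of integer powers of the $\alpha_k$ is eventually monotone.*

One may take $\varphi_i(r)=r^p$ with $p\ge1$, and $\varphi_j(r)=r^p$ with $p>1$. A bounded control corresponds to the indicator of $[0,1]$. In general, (G2) makes $\varphi_i$ and $\varphi_j^*$ finite, so by (G1) Theorem 2.1 applies to (4).

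Assumption 2.2 is in force until Section 4. We write $\lesssim$ for inequality up to a constant factor. Each $\alpha_k$ is positive and concave, so $\alpha_k$ and $\beta_k$ are continuous and nondecreasing. Consequently

$$\frac{\alpha_k(s')}{\alpha_k(s)},\ \frac{\beta_k(s')}{\beta_k(s)}\le1+\frac{s'}s,\qquad\frac{\alpha_l(s')}{\alpha_k(s')}\le\max\Big\{\frac{s'}s,\frac s{s'}\Big\}\frac{\alpha_l(s)}{\alpha_k(s)}.\tag{5}$$

We also use Potter's bound [1, Theorem 1.5.6]. If $\gamma$ is positive, continuous and regularly varying with positive index, then for some $\varepsilon>0$,

$$\gamma(s)\lesssim(s/s')^\varepsilon\gamma(s')\qquad(1\le s\le s').\tag{6}$$

**Lemma 2.3** (size of a trajectory). *Along any Hamiltonian trajectory there are measurable functions $u$, $v$ and $P\ge1$, bounded on compact intervals, such that almost everywhere*

$$\dot x=Ax+a+Bu,\qquad\dot y=-A^Ty+b+C^Tv,\tag{7}$$

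*and the signals $z=(Cx,u)$, $\zeta=(v,B^Ty)$ satisfy*

$$|z_k|\le2M\alpha_k(P),\qquad|\zeta_k|\le2M\beta_k(P),\qquad\langle z,\zeta\rangle\ge P-2M-1.\tag{8}$$

**Proof.** Put $w=Cx$ and $o=B^Ty$. The chain rule and measurable selection give (7) with $u\in\partial_oH_0(w,o)$ and $-v\in\tilde\partial_wH_0(w,o)$. Both are locally bounded, since $H_0$ is locally Lipschitz. For any $(w',u')$,

$$\ell(w',u')\ge\langle o,u'\rangle-H_0(w',o)\ge\ell(w,u)+\langle v,w'-w\rangle+\langle o,u'-u\rangle.$$

Thus $\zeta\in\partial\ell(z)$, and $\langle z,\zeta\rangle=\ell(z)+\ell^*(\zeta)$. Define

$$P=1+\sum_k\big[\varphi_k(|z_k|/M)+\varphi_k^*(|\zeta_k|/M)\big].$$

Then (G1) and its conjugate give the last inequality in (8), and hence the local boundedness of $P$. The first inequality follows from the definition of $\alpha_k$. The second follows from

$$\alpha_k(P)|\zeta_k|/M\le\varphi_k(\alpha_k(P))+\varphi_k^*(|\zeta_k|/M)\le2P.\qquad\square$$

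Let $g(t)=Ce^{tA}B$. The *relative degree* $d_{ij}$ is the least $d\ge1$ with $(CA^{d-1}B)_{ij}\ne0$. If there is one, then $d_{ij}\le n$ and we call $(i,j)$ *connected*. In that case $g_{ij}$ vanishes at $0$ to the exact order $d_{ij}-1$. Otherwise $g_{ij}\equiv0$.

Let $(x^\circ,y^\circ)$ solve (7) with $u=0$, $v=0$ and the same initial point as $(x,y)$. Then

$$Cx(t)=Cx^\circ(t)+\int_0^tg(t-\sigma)u(\sigma)\,d\sigma,\qquad B^Ty(t)=B^Ty^\circ(t)+\int_0^tg(\sigma-t)^Tv(\sigma)\,d\sigma.\tag{9}$$

**Theorem 2.4** (integral test). *Under Assumption 2.2, the following are equivalent:*

*(a) The cancellation rule holds at some $\tau>0$.*

*(b) The cancellation rule holds at every $\tau>0$.*

*(c) $H$ is persistent.*

*(d) For every connected pair $(i,j)$,*

$$\int_1^\infty\Big(\frac{\alpha_i(s)}{\alpha_j(s)}\Big)^{1/d_{ij}}\frac{ds}s=\infty.$$

**Proof.** Theorem 2.1 gives (c)⇒(b)⇒(a), and (a)⇒(d) is Corollary 3.4 below. Here we prove (d)⇒(c). Define

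$$\omega=\max\big(\{1\}\cup\{(\alpha_j/\alpha_i)^{1/d_{ij}}\mid(i,j)\text{ connected}\}\big).$$

By (G3), $\omega$ eventually coincides with one of the functions in this maximum. It is therefore regularly varying and eventually monotone, and (d) is equivalent to $\int_1^\infty ds/(s\omega(s))=\infty$. For connected pairs,

$$\alpha_j\le\omega^{d_{ij}}\alpha_i,\qquad\beta_i\le\omega^{d_{ij}}\beta_j.\tag{10}$$

Suppose a trajectory on a bounded interval $[0,T)$ is unbounded. By (7) and (8), $P$ is not essentially bounded. Put $t_{-1}=0$ and, for $\nu\ge0$,

$$t_\nu=\sup\{t\in[0,T)\mid P\le2^\nu\text{ a.e. on }[0,t]\}<T.$$

Where $P>2^\nu\ge4M+2$, we have $P/2\le\langle z,\zeta\rangle$, and (8) gives

$$\frac1{4M}\le\sum_{i\in O}\frac{|z_i|}{\alpha_i(2^\nu)}+\sum_{j\in U}\frac{|\zeta_j|}{\beta_j(2^\nu)}.\tag{11}$$

The right side is continuous in time, so (11) holds at $t_\nu$. By (9), with $j$ ranging over the controls connected to $i$,

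$$|z_i(t_\nu)|\lesssim1+\sum_j\sum_{\mu=0}^\nu\alpha_j(2^\mu)(t_\nu-t_{\mu-1})^{d_{ij}}.$$

The corresponding estimate for $\zeta_j$ has $\beta_i$ in place of $\alpha_j$. The right sides in (10) have positive index, so (6) applies to them. For a small $\varepsilon>0$, these estimates turn (11) into $1\lesssim o(1)+S_\nu+S_\nu^n$, where

$$S_\nu=\omega(2^\nu)\sum_{\mu=0}^\nu2^{-\varepsilon(\nu-\mu)}(t_\nu-t_{\mu-1}).$$

Hence $S_\nu\gtrsim1$ for large $\nu$. On the other hand,

$$\sum_\nu\frac{S_\nu}{\omega(2^\nu)}\le T\sum_{r\ge0}(r+1)2^{-\varepsilon r}<\infty.$$

So $\sum_\nu1/\omega(2^\nu)<\infty$, and (d) fails. $\square$

**Corollary 2.5** (powers and logarithms). *Suppose (G1) holds with $\varphi_k(r)$ comparable to $r^{p_k}(\log r)^{\lambda_k}$ for large $r$, where $1<p_k<\infty$. The cancellation rule holds if and only if every connected pair satisfies*

$$p_i<p_j,\qquad\text{or}\qquad p_i=p_j\ \text{ and }\ \lambda_i-\lambda_j\le p_id_{ij}.$$

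**Proof.** After enlarging $M$, we can choose $\varphi_k$ so that $\alpha_k(s)=s^{1/p_k}(\log s)^{-\lambda_k/p_k}$ for large $s$. Then (G2) and (G3) hold, and the integrals in (d) are elementary. $\square$

## 3 Escape of Hamiltonian trajectories

We shall attach an artificial past to a trajectory, so that its signals start from zero. A *process from rest* on $[0,T]$, with $T\le2$, consists of bounded measurable $u$, $v$, $P\ge1$ and the solution of

$$\dot x=Ax+Bu,\qquad\dot y=-A^Ty+C^Tv,\qquad x(0)=y(0)=0.$$

Its signals $z=(Cx,u)$ and $\zeta=(v,B^Ty)$ are required to satisfy

$$|z_k|\le M'\alpha_k(P),\qquad|\zeta_k|\le M'\beta_k(P).\tag{12}$$

All functions of time are extended by zero to negative times. Note that $\frac d{dt}\langle x,y\rangle=\langle z,\zeta\rangle$. Unless indicated otherwise, constants in this section depend only on the data and on $M'$.

Rational functions of $\partial=d/dt$ act multiplicatively on these signals, by convolution with their inverse Laplace transforms. Let $G(\lambda)=C(\lambda-A)^{-1}B$, and let $\Gamma$ be the $N\times U$ matrix with blocks $G$ and the identity. Then $z=\Gamma(\partial)u$ and $\Gamma(-\partial)^T\zeta=0$ on $(-\infty,T)$.

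Call $I\subset N$ a *basis* if the rows of $\Gamma$ indexed by $I$ form a square matrix $\Gamma_I$ with $\Delta_I=\det\Gamma_I\not\equiv0$. For example, $U$ is a basis. Let $\Pi=\Pi^I$ be the $N\times N$ matrix whose columns in $I$ form $\Gamma\Gamma_I^{-1}$ and whose other columns vanish. In the sense of distributions,

$$\Pi(\partial)z=z,\qquad\Pi(-\partial)^T\zeta=0.\tag{13}$$

The rows of $\Pi$ in $I$ are those of the identity. For $k\notin I$ and $l\in I$, Cramer's rule gives $\Pi_{kl}=\pm\Delta_{I'}/\Delta_I$, where $I'=(I\setminus\{l\})\cup\{k\}$.

The degree of a rational function is that of its numerator minus that of its denominator, so $\deg G_{ij}=-d_{ij}$. For nonzero entries write $e_{kl}=\deg\Pi_{kl}$. Zero entries are omitted from all statements and sums below. For $\lambda,s>0$, the weights

$$W_I(\lambda,s)=\frac{\lambda^{\deg\Delta_I}}{\prod_{k\in I}\alpha_k(s)}\qquad\text{satisfy}\qquad\frac{W_{I'}(\lambda,s)}{W_I(\lambda,s)}=\lambda^{e_{kl}}\frac{\alpha_l(s)}{\alpha_k(s)}.\tag{14}$$

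Fix a smooth nondecreasing $\kappa$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Given $t<T$ and $0<\delta\le1$, put $\chi(\sigma)=\kappa((t-\sigma)/\delta)$. For a polynomial matrix $Q$ and a smooth function $\tilde z$, Leibniz's rule reads

$$\chi Q(\partial)\tilde z-Q(\partial)(\chi\tilde z)=-\sum_{r\ge1}\frac{\chi^{(r)}}{r!}Q^{(r)}(\partial)\tilde z.\tag{15}$$

**Lemma 3.1** (high frequencies). *There are smooth kernels $\psi_\delta$, supported in $[0,\delta]$ and with $|\psi_\delta^{(r)}|\lesssim\delta^{-1-r}$ for each $r$, such that for every process from rest and every $F>0$,*

$$\int_{t-2\delta}^tP\le F\quad\Longrightarrow\quad\Big|\int\chi\,\langle z-\psi_\delta*z,\zeta\rangle\Big|\lesssim F.$$

**Proof.** Let $D$, of degree $d\ge1$, be a common denominator of the entries of all the $\Pi^I$. Let $\gamma$ be the fundamental solution of $D(\partial)$ supported in $[0,\infty)$. Then $|\gamma^{(r)}(\sigma)|\lesssim\sigma^{d-1-r}$ on $(0,1]$. For $0<h\le1$ put

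$$\gamma_h(\sigma)=\kappa(\sigma/h)\gamma(\sigma),\qquad\psi_h=D(\partial)\gamma_h,\qquad\eta_h=\gamma_{h/2}-\gamma_h.$$

Both $\psi_h$ and $\eta_h$ are supported in $[0,h]$, with $|\psi_h^{(r)}|\lesssim h^{-1-r}$ and $|\eta_h^{(r)}|\lesssim h^{d-1-r}$. As $h\to0$, the $\psi_h$ stay bounded in $L^1$ and tend to the Dirac mass. Hence $\psi_h*z\to z$ in $L^1(0,T)$, and

$$z-\psi_\delta*z=\sum_{h=\delta,\,\delta/2,\,\delta/4,\dots}D(\partial)\eta_h*z.$$

Fix such an $h$, and put $\tilde z=\eta_h*z$ and $\Lambda=F/\sqrt{h\delta}$. Choose a basis maximizing $W_I(1/h,\Lambda)$. By (14),

$$h^{-e_{kl}}\alpha_l(\Lambda)/\alpha_k(\Lambda)\le1.\tag{16}$$

For $Q=D\Pi^I$, (13) gives $D(\partial)\tilde z=Q(\partial)\tilde z$ and $\int\langle Q(\partial)(\chi\tilde z),\zeta\rangle=0$. Also $|Q_{kl}^{(r)}(\partial)\eta_h|\lesssim h^{r-1-e_{kl}}$. Therefore, by (15),

$$\Big|\int\chi\langle D(\partial)\tilde z,\zeta\rangle\Big|\lesssim\sum_{k,l}\frac{h^{-e_{kl}}}\delta\int_{t-\delta}^t|\zeta_k(\sigma)|\Big(\int_{\sigma-h}^\sigma|z_l|\Big)d\sigma.\tag{17}$$

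For $\sigma\in[t-\delta,t]$ set $R=F/\delta+h^{-1}\int_{\sigma-h}^\sigma P$. By (5) and (12),

$$\int_{\sigma-h}^\sigma|z_l|\lesssim h\,\alpha_l(R),\qquad|\zeta_k(\sigma)|\lesssim\frac{R+P(\sigma)}{\alpha_k(R)}.$$

Since $F/\delta\le R\le2F/h$, (5) and (16) give $h^{-e_{kl}}\alpha_l(R)/\alpha_k(R)\le2\sqrt{\delta/h}$. Finally, $\int_{t-\delta}^t(R+P)\le3F$. So (17) is at most a constant times $F\sqrt{h/\delta}$. Summing over $h$ proves the lemma. $\square$

For the remaining frequencies a single basis will do.

**Lemma 3.2** (a basis for low frequencies). *Suppose $\omega(s)\to\infty$. There is a basis $I$ with the following properties for $k\notin I$ and $l\in I$, where $m_{kl}=\max\{1,-e_{kl}\}$:*

*(a) $\omega^{e_{kl}}\alpha_l/\alpha_k$ is bounded on $[1,\infty)$.*

*(b) $\epsilon_{kl}:=\omega^{-m_{kl}}\alpha_l/\alpha_k$ tends to $0$ at infinity.*

*(c) $\alpha_k$ and $\beta_l$ have positive index.*

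**Proof.** For any basis $I$, $\pm\Delta_I$ is the minor of $G$ with rows $I\cap O$ and columns $U\setminus I$. Expanding it, we find a bijection $i\mapsto j(i)$ between these sets, made of connected pairs, with $\deg\Delta_I\le-\sum_id_{i\,j(i)}$. Thus

$$\frac{W_I(\omega(s),s)}{W_U(\omega(s),s)}\le\prod_{i\in I\cap O}\frac{\alpha_{j(i)}(s)}{\omega(s)^{d_{i\,j(i)}}\alpha_i(s)}.\tag{18}$$

Each factor is at most $1$ by (10). By (G3), the left side has a limit as $s\to\infty$. Call $I$ *critical* if this limit is positive, as it is for $U$. Choose a critical basis with $\deg\Delta_I$ least.

Now (14) gives (a), and (a) implies (b) when $e_{kl}\ge0$. If $e_{kl}<0$, then $I'$ has smaller degree and is not critical, so (14) again gives (b).

Every factor in (18) is bounded away from zero for large $s$. Hence $0<\theta_i\le\theta_{j(i)}<1$ for $i\in I\cap O$. Together with (G2), this gives $\theta_k>0$ for $k\notin I$ and $\theta_l<1$ for $l\in I$, which is (c). $\square$

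**Theorem 3.3** (escape from large balls). *Suppose Assumption 2.2 holds and condition (d) of Theorem 2.4 fails. For every $\tau>0$ and $R_0>0$, there is a ball of radius $R_0$ in $\mathbb R^{2n}$ in which no Hamiltonian trajectory on $[0,\tau]$ starts.*

**Proof.** We may assume $\tau\le1$. We have $\int_1^\infty ds/(s\omega(s))<\infty$. So $\omega$ is eventually nondecreasing, tends to infinity, and eventually equals $(\alpha_{j_0}/\alpha_{i_0})^{1/d_0}$ for a connected pair of relative degree $d_0$. Its index is less than $1$, so $s/\omega(s)\to\infty$.

We shall choose $\rho\in(1,2]$, then $K\ge1$, and then a large $\Lambda_0$. By continuity there is an increasing sequence $\Lambda_\nu$ such that

$$\delta_\nu=K/\omega(\Lambda_\nu),\qquad E_\nu=\delta_\nu\Lambda_\nu\qquad\text{satisfy}\qquad E_{\nu+1}=\rho E_\nu.$$

Then $\Lambda_{\nu+1}\ge\rho\Lambda_\nu$, and $\delta_\nu$ is nonincreasing. Convergence of the integral gives $2\sum_\nu\delta_\nu<\tau$ once $\Lambda_0$ is large.

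*Step 1: the center of the ball.* Choose $\Lambda\ge\Lambda_0$ with $\Lambda/\omega(\Lambda)=E_0$, and put $t_0=1/\omega(\Lambda)\le\delta_0$. On $[0,t_0]$ start a process from rest with $P=\Lambda$ and

$$u_{j_0}=\alpha_{j_0}(\Lambda)\ \text{ on }[0,t_0/2],\qquad v_{i_0}=\pm\beta_{i_0}(\Lambda)\ \text{ on }[t_0/2,t_0].$$

All other values of $u$ and $v$ are zero. The sign is that of $g_{i_0j_0}$ just to the right of $0$. By (9) and (10), the bounds (12) hold with a constant depending only on the data. For large $\Lambda_0$,

$$\langle x(t_0),y(t_0)\rangle=\iint\langle v(\sigma),g(\sigma-\sigma')u(\sigma')\rangle\,d\sigma\,d\sigma'\gtrsim t_0^{d_0+1}\alpha_{j_0}(\Lambda)\beta_{i_0}(\Lambda)=E_0.$$

The ball will be centered at $(x(t_0),y(t_0))$.

Suppose a Hamiltonian trajectory starts in this ball at time $t_0$ and exists up to $T=t_0+\tau$. Continue the process with the functions $u,v,P$ that Lemma 2.3 attaches to this trajectory. The difference between the trajectory and the process solves (7) with zero controls. It is therefore bounded in terms of the data and $R_0$.

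Since $P\ge1$, (12) now holds on $[0,T]$ with $M'$ independent of $\rho,K,\Lambda_0$. Moreover, on $[t_0,T]$ the process satisfies

$$\langle z,\zeta\rangle\ge P-c\Big(1+\sum_{i\in O}\beta_i(P)+\sum_{j\in U}\alpha_j(P)\Big)\ge\frac P2-c',$$

because $\beta_i(s)$ and $\alpha_j(s)$ are $o(s)$. Put $E(t)=\int_0^tP$. For large $\Lambda_0$ we obtain

$$\langle x(t),y(t)\rangle\ge c_0E(t)\qquad(t_0\le t\le T),\tag{19}$$

with $c_0>0$ independent of $\rho,K,\Lambda_0$.

*Step 2: the iteration.* We claim that there are times $t_0<t_1<\cdots$ with

$$E(t_\nu)=E_\nu,\qquad t_{\nu+1}-t_\nu\le2\delta_\nu.$$

All these times lie below $T$, while $E_\nu\to\infty$. This contradicts the boundedness of $P$, so the claim proves the theorem.

Suppose $t_0,\dots,t_\nu$ have been found but $t_{\nu+1}$ does not exist. Put $\delta=\delta_\nu$ and $t=t_\nu+2\delta<T$. Then $E(t)<\rho E_\nu$. With the corresponding cutoff $\chi$, (19) gives

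$$\int\chi\langle z,\zeta\rangle=\int(-\chi')\langle x,y\rangle\ge c_0E_\nu.$$

Let $\tilde z=\psi_\delta*z$. Lemma 3.1 with $F=(\rho-1)E_\nu$ yields

$$c_0E_\nu\le c_1(\rho-1)E_\nu+\int\chi\langle\tilde z,\zeta\rangle.\tag{20}$$

The points $t_1,\dots,t_\nu$ divide $[0,t]$ into intervals $J_0,\dots,J_\nu$, with $|J_\mu|\le3\delta_\mu$ and $\int_{J_\mu}P\le2E_\mu$. By (5) and (12),

$$\int_{J_\mu}|z_l|\lesssim\delta_\mu\alpha_l(\Lambda_\mu),\qquad\int_{J_\mu}|\zeta_k|\lesssim\delta_\mu\beta_k(\Lambda_\mu).\tag{21}$$

*Step 3: the last term in (20).* Take the basis of Lemma 3.2. Split $\Pi=\Pi_++\Pi_-$ into its polynomial and strictly proper parts. The kernel of $\Pi_-(\partial)$ is the restriction to $\sigma>0$ of an entire matrix function $\pi(\sigma)$, and $|\pi_{kl}(\sigma)|\lesssim|\sigma|^{m_{kl}-1}$ for $|\sigma|\le2$. The kernel of $\Pi_-(-\partial)$ is $-\pi(-\sigma)$, $\sigma>0$.

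Insert $\tilde z=\Pi(\partial)\tilde z$, and subtract the second identity in (13) tested against $\chi\tilde z$. This gives $\int\chi\langle\tilde z,\zeta\rangle=X+Y$, where

$$X=\int\big\langle\chi\Pi_+(\partial)\tilde z-\Pi_+(\partial)(\chi\tilde z),\zeta\big\rangle,$$

$$Y=\iint\chi(\max\{\sigma,\sigma'\})\,\big\langle\pi(\sigma-\sigma')\tilde z(\sigma'),\zeta(\sigma)\big\rangle\,d\sigma\,d\sigma'.$$

Only entries with $k\notin I$ and $l\in I$ contribute.

By (15), $X$ involves only the values of $z$ and $\zeta$ on $J_\nu$. The bounds on $\psi_\delta$, (21) and Lemma 3.2(a) give

$$|X|\lesssim\sum_{e_{kl}\ge1}\delta^{-1-e_{kl}}\int_{J_\nu}|z_l|\int_{J_\nu}|\zeta_k|\lesssim\sum_{e_{kl}\ge1}\delta^{-e_{kl}}\frac{\alpha_l(\Lambda_\nu)}{\alpha_k(\Lambda_\nu)}E_\nu\lesssim\frac{E_\nu}K.$$

Writing out the convolution in $Y$, we get

$$|Y|\lesssim\sum_{k,l}\int_0^t\!\!\int_0^t(|\sigma-\sigma'|+\delta)^{m_{kl}-1}|z_l(\sigma')|\,|\zeta_k(\sigma)|\,d\sigma\,d\sigma'.$$

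Fix $k,l$ and write $m=m_{kl}$. Suppose one variable lies in $J_\mu$ and the other in $J_{\mu'}$, with $\mu\le\mu'$. Then $|\sigma-\sigma'|+\delta\le4(1+\mu'-\mu)\delta_\mu$. By (21), this part of the integral is at most a constant times

$$(1+\mu'-\mu)^{m-1}K^m\epsilon_{kl}(\Lambda_\mu)\left[\frac{\alpha_k(\Lambda_\mu)}{\alpha_k(\Lambda_{\mu'})}+\frac{\beta_l(\Lambda_\mu)}{\beta_l(\Lambda_{\mu'})}\right]E_{\mu'}.$$

The first quotient corresponds to $\sigma'\in J_\mu$ and the second to $\sigma\in J_\mu$. By Lemma 3.2(c) and (6), the bracket is $\lesssim\rho^{-\varepsilon(\mu'-\mu)}$. Since $E_{\mu'}=\rho^{\mu'-\nu}E_\nu$, summation gives

$$|Y|\le c(\rho,K)\,\bar\epsilon\,E_\nu,\qquad\bar\epsilon=\max_{k,l}\sup_{s\ge\Lambda_0}\epsilon_{kl}(s),$$

uniformly in $\nu$. Thus (20) becomes

$$c_0\le c_1(\rho-1)+c_2/K+c(\rho,K)\,\bar\epsilon,$$

where $c_0,c_1,c_2$ do not depend on $\rho,K,\Lambda_0,\nu$. By Lemma 3.2(b), $\bar\epsilon\to0$ as $\Lambda_0\to\infty$. Choosing $\rho$, $K$ and $\Lambda_0$ in that order, we make each term on the right smaller than $c_0/3$. This contradiction proves the claim. $\square$

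**Corollary 3.4** (failure of cancellation). *Under the hypotheses of Theorem 3.3, the cancellation rule fails at every $\tau>0$.*

**Proof.** Take a ball as in the theorem, with radius $3$ and center $(\bar x,\bar y)$. Let

$$f_1(x)=\langle\bar y,x\rangle+\tfrac12|x-\bar x|^2.$$

Obtain $f_2$ by adding a nonzero smooth function supported in $|x-\bar x|\le1$, with gradient and Hessian of norm at most $1$. Then $f_2$ is convex, and the graphs of $\nabla f_1$ and $\nabla f_2$ agree outside the ball.

By Theorem 2.1(a), the value functions $V_1(\tau,\cdot)$ and $V_2(\tau,\cdot)$ have the same subdifferential. Hence $V_1(\tau,\cdot)=V_2(\tau,\cdot)+c$ for a constant $c$ [10, Theorem 24.9]. The distinct costs $f_1$ and $f_2+c$ give the same value function at time $\tau$. $\square$

## 4 Polynomial Hamiltonians

Let $H$ be a concave-convex polynomial. Dropping its constant term, which affects neither persistence nor cancellation, write

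$$H(x,y)=\langle y,Ax+a\rangle-\langle b,x\rangle+R(x,y),$$

where $R$ has no constant or linear terms and no terms $x_iy_j$. This $A$ is the matrix in (3). The polynomials $\Phi(x)=-R(x,0)$ and $\Psi(y)=R(0,y)$ are convex, nonnegative and zero at the origin.

We first show that Assumption 2.2 is automatic. The next lemma is an analogue at infinity of Schulz's normal form for convex functions of finite type [14]. A related structure theorem, with a quadratic lower bound, is in [15].

**Lemma 4.1** (growth of convex polynomials). *Let $\Phi\ge0$ be a convex polynomial with $\Phi(0)=0$. There are a surjective linear map $C$, a polynomial $\Phi_0$ and even integers $q_i\ge2$ such that $\Phi(x)=\Phi_0(Cx)$ and $1+\Phi_0(w)$ is comparable to $1+\sum_i|w_i|^{q_i}$.*

**Proof.** Let $X_q$ consist of the $x$ for which $t\mapsto\Phi(tx)$ has degree at most $q$. The inequality

$$0\le\Phi(x+x')\le\tfrac12\Phi(2x)+\tfrac12\Phi(2x')$$

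shows that $X_q$ is a subspace. The subspace $X_0=X_1$ is the zero set of $\Phi$. The same inequality shows that $\Phi$ is bounded, hence constant, along its translates.

Let $C$ be the quotient map by $X_0$. Choose a basis of the quotient that contains a basis of each $X_q/X_0$. Let $q_i$ be the degree of $\Phi_0$ along the $i$th basis vector. It is positive and even. Convexity gives $\Phi_0(w)\lesssim1+\sum|w_i|^{q_i}$.

Give $w_i$ the weight $1/q_i$, and put $D_s=\operatorname{diag}(s^{1/q_i})$. The polynomials $s^{-1}\Phi_0(D_sw)$ are locally bounded as $s\to\infty$. So all monomials of $\Phi_0$ have weight at most $1$, and the limit is the part $\Phi_\infty$ of weight $1$.

This limit is convex and nonnegative, so its zero set is a subspace invariant under every $D_s$. If nontrivial, that subspace contains some $w\ne0$ whose nonzero coordinates share one exponent $q$. By the choice of basis, $\Phi_0(tw)$ has degree exactly $q$. Then $\Phi_\infty(w)\ne0$, a contradiction. Hence $\Phi_\infty$ is comparable to $\sum|w_i|^{q_i}$, and the terms of lower weight are negligible at infinity. $\square$

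Apply the lemma to $\Phi$ and to $\Psi$. This gives $\Phi(x)=\Phi_0(Cx)$ and $\Psi(y)=\Psi_0(B^Ty)$, with $C$ and $B^T$ surjective, and exponents $q_i$ for $i\in O$ and $q_j$ for $j\in U$.

**Lemma 4.2** (control form of a polynomial). *$H$ has the form (4), and Assumption 2.2 holds with $\alpha_i(s)=s^{1/q_i}$ and $\alpha_j(s)=s^{1-1/q_j}$. Let $\xi$ collect the variables of $H_0(w,o)$ with $q_k=2$, and let $\sigma$ collect the others. Then*

$$H_0=Q(\xi)+\sum_k\xi_kS_k(\sigma)+S(\sigma),\tag{22}$$

*where $Q$ is a quadratic form, $S$ is a polynomial, and each $S_k$ is affine in $w$ for fixed $o$ and affine in $o$ for fixed $w$.*

**Proof.** Consider the closed cone of concave-convex polynomials $r(s,t)$ in two real variables, of degree at most $\deg H$, with no terms $1,s,t,st$. The linear functional $r(0,1)-r(1,0)$ is nonnegative on this cone. If it vanishes, then $r(0,\cdot)=r(\cdot,0)=0$, and so

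$$t\,r_t(s,0)\le r(s,t)\le s\,r_s(0,t).$$

Since $r_s(0,t)=O(t^2)$, letting $t\to0$ from both sides gives $r_t(s,0)=0$. Symmetrically $r_s(0,t)=0$, so $r=0$. By compactness, the functional dominates a norm on the cone. Taking $r(s,t)=R(sx,ty)$, we obtain

$$|R(x,y)|\le c\,(\Phi(x)+\Psi(y)).\tag{23}$$

Thus $R$ is bounded, hence constant, along the kernels of $C$ and $B^T$. So $R=H_0(Cx,B^Ty)$ for a concave-convex polynomial $H_0$.

With $\varepsilon=1/(2+2c)$, convexity in $y$ and (23) give

$$R(x,y)\le(1-\varepsilon)R(x,0)+\varepsilon R(x,y/\varepsilon)\le-\tfrac12\Phi(x)+\varepsilon c\,\Psi(y/\varepsilon).$$

Likewise $R(x,y)\ge\frac12\Psi(y)-\varepsilon c\,\Phi(x/\varepsilon)$. Now put

$$\ell(w,u)=\sup_o\{\langle o,u\rangle-H_0(w,o)\}.$$

This function is lsc and convex, and $\ell(w,\cdot)^*=H_0(w,\cdot)$. The two bounds on $R$ and Lemma 4.1 give (G1) with $\varphi_i(r)=r^{q_i}$ and $\varphi_j(r)=r^{q_j/(q_j-1)}$. Conditions (G2) and (G3) are clear.

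By (23) and the scaling argument of Lemma 4.1, every monomial of $H_0$ has weight at most $1$. The variables $\xi_k$ have weight $\frac12$, which gives the form (22). The Hessian of $H_0$ in the $w$-components of $\sigma$ is affine in $\xi$ and negative semidefinite for all $\xi$. It is therefore independent of $\xi$, so each $S_k$ is affine in $w$. The argument for $o$ is the same. $\square$

**Theorem 4.3** (classification of polynomial Hamiltonians). *For a concave-convex polynomial $H$ on $\mathbb R^n\times\mathbb R^n$, with $L(x,\cdot)=H(x,\cdot)^*$, the following are equivalent:*

*(a) The cancellation rule holds at some, or equivalently every, $\tau>0$.*

*(b) $H$ is persistent.*

*(c) The matrix condition (3) holds.*

*(d) The Hamiltonian flow exists for all $t\in\mathbb R$, and each of its time-$t$ maps is polynomial of degree at most $\max\{1,\deg H-1\}$.*

*If these conditions fail, then for every $\tau>0$ there are arbitrarily large balls in which no trajectory on $[0,\tau]$ starts.*

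**Proof.** By Lemma 4.2, the integral in Theorem 2.4 diverges exactly when $1/q_i+1/q_j\ge1$, that is, when $q_i=q_j=2$. Put $Z_r=CA^rB$. Then (a) and (b) are both equivalent to

$$(Z_r)_{ij}=0\quad\text{for }r=0,\dots,n-1,\quad\text{unless }q_i=q_j=2.\tag{24}$$

The last assertion follows from Theorem 3.3.

Since $C$ and $B^T$ are surjective, (3) says that

$$\nabla^2\Phi_0(w)\,Z_r\,\nabla^2\Psi_0(o)\quad\text{is constant for }r=0,\dots,n-1.\tag{25}$$

By (22), the rows and columns of these two Hessians with $q_k=2$ are constant. So (24) implies (25).

Conversely, assume (25). The ranges of the matrices $\nabla^2\Psi_0(o)$ span $\mathbb R^U$, because $\Psi_0$ would be affine along a common null vector. Hence

$$\big(\nabla^2\Phi_0(w)-\nabla^2\Phi_0(0)\big)Z_r=0.$$

For each column $e$ of $Z_r$, the polynomial $\Phi_0(te)$ therefore has degree at most $2$. By Lemma 4.1, $e_i=0$ whenever $q_i>2$. The transposed argument treats $q_j>2$, and (24) follows.

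Clearly (d) implies (b). It remains to derive (d) from (24). If all $q_k$ equal $2$, then $\deg H\le2$ and the flow is affine. Otherwise $\deg H\ge4$, and we integrate in three stages, using (9) with $u=\nabla_oH_0$ and $v=-\nabla_wH_0$.

First, by (24), the integrals in (9) do not contribute to the variables $\sigma$. So $\sigma(t)$ is affine in the initial point.

Second, the equations (9) for $\xi$ involve only the derivatives

$$\partial H_0/\partial\xi_k=\partial Q/\partial\xi_k+S_k(\sigma).$$

They form a linear Volterra system whose kernel does not depend on the initial point. Its forcing is a polynomial of degree at most $2$ in that point, and hence so is $\xi(t)$.

Third, the remaining derivatives are $\sum_k\xi_k\nabla S_k(\sigma)+\nabla S(\sigma)$. They have degree at most $\max\{3,\deg H-1\}=\deg H-1$ in the initial point. By (7), the same holds for $x(t)$ and $y(t)$.

Each stage gives bounds on every bounded time interval, in both time directions. So the flow is global, and (d) holds. $\square$

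**Corollary 4.4** (rigidity).

*(a) Let $H$ be a concave-convex polynomial with $H(\cdot,0)$ strictly concave and $H(0,\cdot)$ strictly convex. The cancellation rule holds if and only if $\deg H=2$.*

*(b) Let $\dot x=Ax+Bu$ be controllable, with running cost $\frac12|u|^2+W(x)$ for a convex polynomial $W$. The cancellation rule holds if and only if $\deg W\le2$.*

**Proof.** In (a), the matrices $B$ and $C$ of Lemma 4.2 are invertible. So $Z_0$ has no zero row or column, and (24) says that all $q_k$ equal $2$. By (22), this means $\deg H=2$.

In (b), condition (3) says that $\nabla^2W(x)A^rBB^T$ is constant for $r<n$. The ranges of the matrices $A^rBB^T$ span $\mathbb R^n$, so this means that $\nabla^2W$ is constant. $\square$

**Example 4.5** (the direction of a coupling matters). For $n=2$ and real $\lambda,\mu$, let

$$H(x,y)=y_1^4-x_2^4+\lambda\,y_1x_2+\mu\,y_2x_1.$$

The only entry in (3) that can be nonzero is $-144\,x_2^2y_1^2\,(A^r)_{21}$, and $A_{21}=\mu$. If $\mu=0$, every initial cost can be recovered at every time, whatever the value of $\lambda$. If $\mu\ne0$, the cancellation rule fails at every positive time.
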